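# Restricted Distortion Risk Measures on Three Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Lagos, Espinoza, Moreno and Vielma: on a suitable finite uniform probability space, some distortion risk measure over the affine random variables has no distortion extension to all random variables. The original argument relies on an exact mixed integer programming computation for five points in the plane. Ours compares two random variables on three points of the line, and it excludes every extension that is monotone and law invariant. We also show that a permutahull determines its ordered weights when its support has at least three points and no two segments joining them are parallel. This allows the original example to be verified by hand.

*Keywords:* Distortion risk measures; Robust optimization; Permutahull; Stochastic dominance

## 1. Introduction

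Distortion risk measures are a standard source of uncertainty sets in robust optimization. On a finite uniform probability space, Bertsimas and Brown (2009) identified these sets as the permutahulls with non-negative weights. Since a linear optimization model only evaluates affine functions of its random data, it is natural to impose the axioms on those functions alone. Lagos et al. (2015) proved that this can produce new uncertainty sets. They expand a permutahull about the mean until one weight becomes negative, and obtain a distortion risk measure over the affine random variables that has no distortion extension.

Their proof (Proposition 5.4, Example 5.1 and Corollary 5.5) is the only earlier one we know of.[^1] It uses the representation of Bertsimas and Brown to reduce the question to matching the vertices of a pentagon with permutations of an unknown weight vector. This is written as a mixed integer program, and exact solvers certify that no match exists. The authors report that the computation was very demanding.

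We keep their type of measure, an expansion of the average of all outcomes but the smallest, and replace the argument. Such an expansion puts a negative weight on the smallest outcome. It is therefore enough to find two affine random variables whose sorted outcomes differ only in the smallest one. If $\tilde\omega$ is uniform on $\{-3,1,2\}$, then $4\tilde\omega$ and $5-\tilde\omega$ have sorted outcomes

$$(8,\,4,\,-12)\qquad\text{and}\qquad(8,\,4,\,3).$$

The expansion assigns strictly more risk to the first, which no monotone law invariant function on all random variables can do. Over the affine random variables there is no conflict, because neither of the two dominates the other pointwise. That monotonicity and law invariance force consistency with first-order stochastic dominance is a standard principle (see e.g. Bäuerle and Müller (2006)). Our contribution is to observe that it settles the extension question.

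Section 2 fixes notation and proves the known facts we need. Section 3 contains the new proof and derives the full statement of Lagos et al. Section 4, which is not needed for that statement, treats generic supports in higher dimension and their five-point example.

[^1]: Statement numbers and our description of the proof refer to the preprint of Lagos et al. (2015). We have not compared it with the text of the journal version.

## 2. Notation and Background

Let $\Omega=\{\boldsymbol\omega^1,\dots,\boldsymbol\omega^N\}$ consist of $N$ distinct points of $\mathbb R^d$, each with probability $1/N$. Let $\tilde{\boldsymbol\omega}$ be the identity map on $\Omega$ and $\overline{\boldsymbol\omega}$ its mean. We identify a random variable $\tilde v$ with the vector of its values $v_i=\tilde v(\boldsymbol\omega^i)$, and write $v_{[1]}\geqslant\dots\geqslant v_{[N]}$ for the sorted values. The space $L_1\cong\mathbb R^N$ of all random variables contains the subspaces

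$$\mathcal V_0:=\{\boldsymbol x'\tilde{\boldsymbol\omega}:\boldsymbol x\in\mathbb R^d\},\qquad \mathcal V:=\{\boldsymbol x'\tilde{\boldsymbol\omega}+x_0:\boldsymbol x\in\mathbb R^d,\ x_0\in\mathbb R\}$$

of linear and affine random variables.

**Definition 2.1.** *A real valued function $\rho$ is a* distortion risk measure over *a subspace $\mathcal S\subseteq L_1$ if the following hold whenever all the arguments of $\rho$ lie in $\mathcal S$.*

- (C1) $\rho(t\tilde u+(1-t)\tilde v)\leqslant t\rho(\tilde u)+(1-t)\rho(\tilde v)$ *for* $t\in[0,1]$.
- (C2) $\rho(t\tilde v)=t\rho(\tilde v)$ *for* $t>0$.
- (C3) $\rho(t+\tilde v)=t+\rho(\tilde v)$ *for* $t\in\mathbb R$.
- (C4) $\rho(\tilde u)\leqslant\rho(\tilde v)$ *if* $\tilde u\leqslant\tilde v$ *(monotonicity).*
- (D1) $\rho(\tilde u+\tilde v)=\rho(\tilde u)+\rho(\tilde v)$ *if $\tilde u,\tilde v$ are comonotone, that is, $(u_i-u_j)(v_i-v_j)\geqslant0$ for all $i,j$.*
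- (D2) $\rho(\tilde u)=\rho(\tilde v)$ *if the vector $\tilde u$ is a permutation of the vector $\tilde v$ (law invariance).*

The only outside result we use is that every finite sublinear function on $\mathbb R^d$ is the support function of a unique non-empty compact convex set, and that inclusion of such sets is equivalent to the pointwise inequality of their support functions (Rockafellar, 1970, §13). Thus a function $\rho$ satisfying (C1)–(C3) over $\mathcal V$ has a unique compact convex *uncertainty set* $\mathcal U(\rho)$ with

$$\rho(\boldsymbol x'\tilde{\boldsymbol\omega}+x_0)=x_0+\max_{\boldsymbol\omega\in\mathcal U(\rho)}\boldsymbol x'\boldsymbol\omega. \tag{1}$$

Two such functions have the same uncertainty set exactly when they agree on $\mathcal V$.

**Definition 2.2.** *Let $\check\Delta^N:=\{\boldsymbol q\in\mathbb R^N:\sum_iq_i=1,\ q_1\geqslant\dots\geqslant q_N\}$ and $\widehat\Delta^N:=\{\boldsymbol q\in\check\Delta^N:q_N\geqslant0\}$. For $\boldsymbol q\in\check\Delta^N$ put*

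$$\rho_{\boldsymbol q}(\tilde v):=\sum_{i=1}^Nq_iv_{[i]},\qquad \Pi_{\boldsymbol q}:=\operatorname{conv}\Big\{\sum_{i=1}^Nq_{\sigma(i)}\boldsymbol\omega^i:\sigma\in S_N\Big\},$$

*where $S_N$ is the symmetric group. The set $\Pi_{\boldsymbol q}$ is the $\boldsymbol q$-*permutahull*. For $\epsilon\geqslant0$, the* epsilon scaling *of a function $\rho$ is $\widehat\rho_\epsilon:=\epsilon\rho+(1-\epsilon)\mathbb E$.*

The epsilon scaling of $\rho_{\boldsymbol q}$ is $\rho_{\boldsymbol q^\epsilon}$, where $\boldsymbol q^\epsilon\in\check\Delta^N$ has entries $\epsilon q_i+(1-\epsilon)/N$.

The next two statements are known, from Lagos et al. (2015) and Bertsimas and Brown (2009) respectively. We prove them to keep the paper self-contained.

**Lemma 2.3.** *Let $\boldsymbol q\in\check\Delta^N$. Then $\rho_{\boldsymbol q}$ satisfies (C1)–(C3), (D1) and (D2) over $L_1$, and $\mathcal U(\rho_{\boldsymbol q})=\Pi_{\boldsymbol q}$. It satisfies (C4) over $\mathcal V$ if and only if $\Pi_{\boldsymbol q}\subseteq\operatorname{conv}(\Omega)$.*

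*Proof.* The weights are sorted, so the rearrangement inequality gives

$$\rho_{\boldsymbol q}(\tilde v)=\max_{\sigma\in S_N}\sum_{i=1}^Nq_{\sigma(i)}v_i. \tag{2}$$

This yields (C1)–(C3), (D2) and $\mathcal U(\rho_{\boldsymbol q})=\Pi_{\boldsymbol q}$. If $\tilde u$ and $\tilde v$ are comonotone, an ordering of $\Omega$ that sorts $\tilde u+\tilde v$ sorts both of them, which gives (D1).

By (1), the inclusion $\Pi_{\boldsymbol q}\subseteq\operatorname{conv}(\Omega)$ says that $\rho_{\boldsymbol q}(\tilde w)\leqslant w_{[1]}$ for all $\tilde w\in\mathcal V$. This follows from (C4) by comparing $\tilde w$ with the constant $w_{[1]}$. Conversely, it implies $\rho_{\boldsymbol q}(\tilde u)\leqslant\rho_{\boldsymbol q}(\tilde v)+\rho_{\boldsymbol q}(\tilde u-\tilde v)\leqslant\rho_{\boldsymbol q}(\tilde v)$ whenever $\tilde u\leqslant\tilde v$ in $\mathcal V$. □

**Proposition 2.4.** *The distortion risk measures over $L_1$ are exactly the functions $\rho_{\boldsymbol q}$ with $\boldsymbol q\in\widehat\Delta^N$.*

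*Proof.* For $\boldsymbol q\in\widehat\Delta^N$, formula (2) gives (C4) and Lemma 2.3 gives the other axioms.

For the converse we use the usual decomposition into level sets (cf. Schmeidler (1986)). Let $\rho$ be a distortion risk measure over $L_1$. By (D2), $\rho(1_A)=g(|A|)$ for some function $g$, and $g(0)=0$, $g(N)=1$ by (C2) and (C3). The numbers $q_k:=g(k)-g(k-1)$ sum to one and are non-negative by (C4). For $1\leqslant k<N$, take sets $A,B$ of size $k$ with $|A\cap B|=k-1$. By (D1), (C1) and (C2),

$$g(k+1)+g(k-1)=\rho(1_{A\cup B}+1_{A\cap B})=\rho(1_A+1_B)\leqslant2g(k).$$

Hence $\boldsymbol q\in\widehat\Delta^N$. To evaluate $\rho(\tilde v)$ we may assume $v_1\geqslant\dots\geqslant v_N$ by (D2). Then

$$\tilde v=v_N+\sum_{k<N}(v_k-v_{k+1})1_{\{\boldsymbol\omega^1,\dots,\boldsymbol\omega^k\}}.$$

All terms and partial sums are non-increasing vectors, hence pairwise comonotone. Therefore $\rho(\tilde v)=v_N+\sum_{k<N}(v_k-v_{k+1})g(k)=\rho_{\boldsymbol q}(\tilde v)$. □

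## 3. An Epsilon Scaling with No Extension

The measure we scale is the Conditional Value-at-Risk $\mathrm{CVaR}_{2/3}$, which on three points is the average of the two largest values. Part (i) below replaces the mixed integer program, and its proof uses only the definitions.

**Theorem 3.1.** *Let $\Omega=\{-3,1,2\}\subseteq\mathbb R$, $\rho(\tilde v)=(v_{[1]}+v_{[2]})/2$ and $\epsilon>1$.*

*(i) No function $\mu:L_1\to\mathbb R$ satisfying (C4) and (D2) agrees with $\widehat\rho_\epsilon$ on $\mathcal V$. If $\mu$ also satisfies (C3), it does not agree with $\widehat\rho_\epsilon$ on $\mathcal V_0$.*

*(ii) $\widehat\rho_\epsilon$ is a distortion risk measure over $\mathcal V_0$. It is one over $\mathcal V$ if and only if $\epsilon\leqslant4/3$.*

*Proof.* (i) We have $4\tilde\omega=(-12,4,8)$ and $5-\tilde\omega=(8,4,3)$. By (C4) and (D2),

$$\mu(4\tilde\omega)=\mu(-12,4,8)\leqslant\mu(3,4,8)=\mu(5-\tilde\omega).$$

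Both variables have $\rho=6$, and their means are $0$ and $5$, so

$$\widehat\rho_\epsilon(4\tilde\omega)=6\epsilon>5+\epsilon=\widehat\rho_\epsilon(5-\tilde\omega). \tag{3}$$

Hence $\mu$ and $\widehat\rho_\epsilon$ differ on $\mathcal V$. Under (C3), agreement on $\mathcal V_0$ would imply agreement on $\mathcal V$.

(ii) By Lemma 2.3 only (C4) is in question. It holds over $\mathcal V_0$, since $x\tilde\omega\leqslant y\tilde\omega$ forces $x=y$. By (1) and (3), $\mathcal U(\widehat\rho_\epsilon)=[-\epsilon,3\epsilon/2]$, and this interval lies in $\operatorname{conv}(\Omega)=[-3,2]$ exactly when $\epsilon\leqslant4/3$. □

**Example 3.2.** *For $\epsilon=4/3$ the weights $(1/2,1/2,0)$ become $(5/9,5/9,-1/9)$, and the permutahull $[-1,3/2]$ expands to $[-4/3,2]$. By Theorem 3.1, the latter interval is not $\Pi_{\boldsymbol r}$ for any $\boldsymbol r\in\widehat\Delta^3$.*

No smaller support gives a non-extendable measure over $\mathcal V$, because $\mathcal V=L_1$ when $N\leqslant2$. We now obtain all of Corollary 5.5 of Lagos et al. (2015).

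**Corollary 3.3.** *For a finite set $\Omega\subseteq\mathbb R^d$ with the uniform distribution, denote by $\widehat{\mathcal R}$ and $\check{\mathcal R}$ the distortion risk measures over $L_1$ and over $\mathcal V$ respectively. Then*

1. $\{\mathcal U(\rho):\rho\in\widehat{\mathcal R}\}=\{\Pi_{\boldsymbol q}:\boldsymbol q\in\widehat\Delta^N\}$.
2. $\{\mathcal U(\rho):\rho\in\check{\mathcal R}\}\supseteq\{\Pi_{\boldsymbol q}:\boldsymbol q\in\check\Delta^N,\ \Pi_{\boldsymbol q}\subseteq\operatorname{conv}(\Omega)\}$.
3. $\{\mathcal U(\rho):\rho\in\widehat{\mathcal R}\}\subseteq\{\mathcal U(\rho):\rho\in\check{\mathcal R}\}$. *For some $\Omega$ this inclusion is strict, as witnessed by an epsilon scaling of a member of $\widehat{\mathcal R}$.*

*Proof.* Item 1 follows from Proposition 2.4 and Lemma 2.3, and item 2 from Lemma 2.3. The inclusion in item 3 holds by restriction to $\mathcal V$. For strictness, take $\widehat\rho_{4/3}\in\check{\mathcal R}$ from Theorem 3.1(ii). A member of $\widehat{\mathcal R}$ with the same uncertainty set would agree with it on $\mathcal V$, contrary to Theorem 3.1(i). □

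## 4. Supports in Higher Dimension

We now show that non-extendable measures exist for almost every support of at least $d+2$ points in dimension $d\geqslant2$. The tool is the sequence of orderings of $\Omega$ induced by a rotating direction, which is the circular sequence of Goodman and Pollack (1980). Its relation to polytopes of this kind is well known; see Padrol and Philippe (2024) and Castillo et al. (2021). Below, segments on a common line count as parallel.

**Proposition 4.1.** *Let $d\geqslant2$ and $N\geqslant3$, and suppose that no two of the segments $[\boldsymbol\omega^i,\boldsymbol\omega^j]$, $i<j$, are parallel. If $\boldsymbol q,\boldsymbol r\in\check\Delta^N$ and $\Pi_{\boldsymbol q}=\Pi_{\boldsymbol r}$, then $\boldsymbol q=\boldsymbol r$. In particular, if $q_N<0$, no distortion risk measure over $L_1$ agrees with $\rho_{\boldsymbol q}$ on $\mathcal V_0$.*

*Proof.* A generic linear map to $\mathbb R^2$ keeps finitely many independent pairs of vectors independent, and it sends permutahulls to permutahulls with the same weights. So we may assume $d=2$. Put $\boldsymbol s:=\boldsymbol q-\boldsymbol r$.

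Rotate a unit vector $\boldsymbol x$ through a half turn, starting where the values $\boldsymbol x'\boldsymbol\omega^i$ are distinct. Ties occur at finitely many directions. On an open arc without ties, a single permutation $\sigma$ sorts the values in decreasing order, and $\Pi_{\boldsymbol q}=\Pi_{\boldsymbol r}$ gives $\boldsymbol x'\sum_is_i\boldsymbol\omega^{\sigma(i)}=0$. The arc spans $\mathbb R^2$, so

$$\sum_{i=1}^Ns_i\boldsymbol\omega^{\sigma(i)}=\boldsymbol0. \tag{4}$$

By hypothesis exactly one pair is tied at each tie direction, so crossing it exchanges two points in adjacent positions $k,k+1$. Subtracting the equations (4) for the two neighboring arcs gives $(s_k-s_{k+1})(\boldsymbol\omega^{\sigma(k)}-\boldsymbol\omega^{\sigma(k+1)})=\boldsymbol0$, and hence $s_k=s_{k+1}$.

The half turn reverses the order. For each $1\leqslant k<N$ the set of the first $k$ points therefore changes, which requires an exchange in positions $k,k+1$. Thus all entries of $\boldsymbol s$ are equal. They sum to zero, so $\boldsymbol s=\boldsymbol0$. The last claim follows from Proposition 2.4 and (1). □

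**Corollary 4.2.** *Under the assumptions of Proposition 4.1, suppose also that no hyperplane contains $N-1$ points of $\Omega$. Let $\rho$ be the average of the $N-1$ largest values. For all $\epsilon>1$ close enough to $1$, $\widehat\rho_\epsilon$ is a distortion risk measure over $\mathcal V$ with no distortion extension to $L_1$.*

*Proof.* Write $\rho=\rho_{\boldsymbol q}$. Then $\Pi_{\boldsymbol q}$ is the convex hull of the centroids of the $(N-1)$-point subsets of $\Omega$. Each such subset affinely spans $\mathbb R^d$, so its centroid is interior to $\operatorname{conv}(\Omega)$. Hence $\Pi_{\boldsymbol q^\epsilon}=\overline{\boldsymbol\omega}+\epsilon(\Pi_{\boldsymbol q}-\overline{\boldsymbol\omega})\subseteq\operatorname{conv}(\Omega)$ for $\epsilon$ near $1$. Since $q^\epsilon_N=(1-\epsilon)/N<0$, Lemma 2.3 and Proposition 4.1 give the result. □

For $d\geqslant2$ and $N\geqslant d+2$, both geometric assumptions hold outside a proper algebraic subset of $(\mathbb R^d)^N$. For $N\leqslant d+1$, almost every support is affinely independent, and then $\mathcal V=L_1$.

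**Example 4.3.** After division by $100$, the support in Example 5.1 of Lagos et al. (2015) consists of

$$A=(86,50),\quad B=(57,81),\quad C=(13,99),\quad D=(-96,30),\quad E=(85,-52).$$

Their weights are $\boldsymbol q^\epsilon=(27,27,27,27,-8)/100$. These arise from $\boldsymbol q=(1,1,1,1,0)/4$ with $\epsilon=7/5$ (the preprint prints $1/5$). The segments $AB$, $AC$, $AD$, $AE$, $BC$, $BD$, $BE$, $CD$, $CE$, $DE$ have slopes

$$-\tfrac{31}{29},\ -\tfrac{49}{73},\ \tfrac{10}{91},\ 102,\ -\tfrac{9}{22},\ \tfrac13,\ -\tfrac{19}{4},\ \tfrac{69}{109},\ -\tfrac{151}{72},\ -\tfrac{82}{181}.$$

These are distinct and $q^\epsilon_5<0$, so Proposition 4.1 rules out a distortion extension.

It remains to check monotonicity over $\mathcal V$. The set $\Pi_{\boldsymbol q^\epsilon}$ is the convex hull of the points $0.27\,(145,208)-0.35\,\boldsymbol\omega^i$, namely

$$(9.05,38.66),\quad(19.2,27.81),\quad(34.6,21.51),\quad(72.75,45.66),\quad(9.4,74.36).$$

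The segment $DE$ lies below the horizontal axis over $[9,85]$. The path $DCBA$ has height at least $81$ over $[9,57]$ and at least $50$ over $[57,85]$. So $\operatorname{conv}(\Omega)$ contains $[9,57]\times[0,81]$ and $[57,85]\times[0,50]$, and with them all five points. By Lemma 2.3, $\rho_{\boldsymbol q^\epsilon}$ is a distortion risk measure over $\mathcal V$.
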